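\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{reduction}{Reduction}
\newtheorem{problem}{Problem}

\newcommand{\minEfx}{\textsc{minCost-EFx Allocation}}
\newcommand{\GM}{\textsc{Guarded Matching}}
\newcommand{\EFxp}{EFx$_{>0}$}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{The Limits of Kernelization for Minimum-Cost EFx Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \minEfx, $m$ items must be allocated at minimum cost so that the outcome is envy-free up to any item (EFx). For additive valuations and costs, Deltl (2026) obtained a polynomial kernel by deleting all but $O(m^3)$ agents. We determine how far this bound can be improved. For identical valuations, $m(\lfloor\log_2 m\rfloor+1)$ agents suffice. The logarithm is necessary: unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time algorithm that only deletes agents and preserves the optimum must keep $\Omega(m\log m)$ of them in the worst case. For differing valuations the corresponding number is $\Theta(m^2)$. It rises to $\Theta(m^3)$ for EF1 and for the variant of EFx in which only positively valued items are removed. These two bounds are unconditional. When all numbers are polynomially bounded in $m$, the three settings therefore have kernels of $\widetilde O(m^2)$, $\widetilde O(m^3)$ and $\widetilde O(m^4)$ bits. We prove that no kernel has a smaller exponent unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, even if all values and costs are $0$ or $1$.
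\end{abstract}

\section{Introduction}

Scarce resources attract many claimants. A relief agency may have a few dozen shipments and thousands of possible destinations, each with its own delivery costs. Most destinations will receive nothing, and it is natural to discard them before searching for a fair plan of minimum cost. This requires care, since an agent can matter for two reasons. She may be a cheap recipient, or her envy may rule out a plan that would otherwise be the cheapest.

Deltl~\cite{Deltl} introduced the problem of finding a cheapest allocation that is \emph{envy-free up to any item (EFx)}. She showed that an instance with $m$ items can be reduced in polynomial time to $O(m^3)$ of its agents, and derived a polynomial kernel. Her model has identical valuations, and she notes that the reduction extends to differing additive valuations.

We ask how many agents such a reduction has to keep, and how small the resulting kernel can be. The answers depend on whether the valuations are identical, and also on how the fairness notion treats items of value zero.

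\subsection{Related work}

Envy-freeness up to one item (EF1) goes back to Lipton et al.~\cite{LMMS} and Budish~\cite{Budish}. Caragiannis et al.~\cite{CKMPSW} defined EFx by removing any item that the envious agent values positively; we write \EFxp{} for their notion. Plaut and Roughgarden~\cite{PR} allow the removal of any item, and so does Deltl~\cite{Deltl}. We reserve the name EFx for this stronger version.

The closest result to ours is the cubic bound in \cite[Lemma~4]{Deltl}. We know of no earlier improvement of it and no earlier kernel lower bound for the problem. Bliem et al.~\cite{BBN} study the parameterized complexity of efficient envy-free allocation, and Lim et al.~\cite{LNT} optimize welfare over EFx allocations when there are few more items than agents. Kernels have also been studied for connected fair division~\cite{GZ} and for minimizing envy in house allocation~\cite{MMS}.

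The function $m\log m$ is known from a counting problem in house allocation. Asinowski, Keszegh and Miltzow~\cite{AKM} proved that the Pareto optimal matchings of $m$ applicants together use at most $m(\ln m+1)$ houses. A recursive construction of Henze, Jaume and Keszegh~\cite{HJK} (see \cite[Example~8]{AKM}) shows that this order is attained. Our treatment of identical valuations is inspired by these results, with items as applicants and agents as houses. Neither result transfers directly. Deciding whether a house is used by some Pareto optimal matching is NP-complete~\cite{AKM}, so the counting bound does not say which agents to keep. Conversely, a cheapest matching is easy to compute and uses only $m$ houses, so a lower bound has to exploit bundles of several items.

Lower bounds on the degree of polynomial kernels were developed by Dell and van Melkebeek~\cite{DvM} and by Dell and Marx~\cite{DM}. We use their method in the form given by Bodlaender, Jansen and Kratsch~\cite{BJK}.

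\subsection{Our Contributions}

We study the following problem, together with its variants for \EFxp{} and EF1.

\begin{problem}[\minEfx]\leavevmode\\
\textbf{Input:} A set $M$ of $m$ items, a set $A$ of $n$ agents, and for each agent $a$ an additive valuation $v_a$ and an additive cost function $c_a$.\\
\textbf{Find:} An EFx allocation $(X_a)_{a\in A}$ that minimizes $\sum_{a\in A}c_a(X_a)$.
\end{problem}

We first consider \emph{agent reductions}: polynomial-time algorithms that, like the one in~\cite{Deltl}, delete agents, change nothing else, and preserve the optimum. For identical valuations, a logarithmic number of round-robin rounds, in which the items pick agents, reduces the instance to $O(m\log m)$ agents (Theorem~\ref{thm:idupper}). Our main result is that this order is optimal unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:idlower}). Thus, although an optimal allocation uses at most $m$ agents, it is hard to find even $o(m\log m)$ agents that contain one.

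For differing valuations, the optimal number of agents is $\Theta(m^2)$ for EFx and $\Theta(m^3)$ for \EFxp{} and EF1 (Theorems~\ref{thm:diffupper} and~\ref{thm:difflower}). The lower bounds are explicit instances in which every deletion of agents changes the optimum. So the cubic bound can be improved for the fairness notion of~\cite{Deltl}, but it has the right order for the notion of~\cite{CKMPSW}.

Finally, we consider arbitrary kernels, which may rewrite the instance in any way. For polynomially bounded numbers, and assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we determine the optimal exponent of the kernel size in all three settings (Theorem~\ref{thm:size}). Table~\ref{tab:overview} collects the results. Proofs of statements marked with $\star$ are in the appendix.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
& Identical valuations & \multicolumn{2}{c}{Differing valuations}\\
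& EFx & EFx & \EFxp, EF1\\
\midrule
Agents kept in \cite{Deltl} & $O(m^3)$ & $O(m^3)$ & --\\
Optimal agent reduction & $\Theta(m\log m)$ & $\Theta(m^2)$ & $\Theta(m^3)$\\
Kernel size achieved & $\widetilde O(m^2)$ & $\widetilde O(m^3)$ & $\widetilde O(m^4)$\\
Kernel size excluded & $O(m^{2-\epsilon})$ & $O(m^{3-\epsilon})$ & $O(m^{4-\epsilon})$\\
\bottomrule
\end{tabular}
\caption{Results for $m$ items. The bound $\Omega(m\log m)$ assumes $\mathrm{P}\ne\mathrm{NP}$. The third row assumes numbers polynomially bounded in $m$, and $\widetilde O$ hides polylogarithmic factors. The last row holds for every $\epsilon>0$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We write $[s]=\{1,\dots,s\}$. Values and costs are additive, and they are nonnegative integers. They are \emph{binary} if they are $0$ or $1$ on single items. An \emph{allocation} $\mathcal X=(X_a)_{a\in A}$ partitions all of $M$ into possibly empty bundles. We call an agent \emph{empty} if her bundle is.

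\smallskip\noindent\emph{Fairness.}
Agent $a$ \emph{envies} $X_b$ if $v_a(X_a)<v_a(X_b)$. Whenever this happens, our three notions require that $v_a(X_a)\ge v_a(X_b\setminus\{x\})$ holds
\begin{itemize}
\item for every $x\in X_b$ (\textbf{EFx}),
\item for every $x\in X_b$ with $v_a(x)>0$ (\textbf{\EFxp}),
\item for some $x\in X_b$ (\textbf{EF1}).
\end{itemize}
Once a notion is fixed, we say that $a$ \emph{strongly envies} $X_b$ if the requirement fails. An allocation without strong envy is \emph{fair}. For binary valuations, \EFxp{} and EF1 coincide. The following facts are immediate from the definitions.

\begin{observation}\label{obs:basic}
Let $r=1$ for EFx, and let $r=2$ for \EFxp{} and EF1.
\begin{enumerate}
\item[(a)] Nobody strongly envies a bundle with at most one item.
\item[(b)] An agent $a$ with $v_a(X_a)=0$ strongly envies $X_b$ if and only if $|X_b|\ge2$ and $X_b$ contains at least $r$ items that $a$ values positively.
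\item[(c)] If some bundle has at least two items, then among any $m$ agents one is empty.
\end{enumerate}
\end{observation}

\noindent\emph{Kernelization.}
Let $\opt(I)$ be the minimum cost of a fair allocation of instance $I$, or $\infty$ if there is none. For a nonempty set $A'\subseteq A$, let $I[A']$ be the instance with the same items and only the agents in $A'$.

\begin{definition}
An \emph{agent reduction to $f(m)$ agents} is a polynomial-time algorithm that, given $I$, outputs a nonempty set $A'\subseteq A$ with $|A'|\le f(m)$ and $\opt(I[A'])=\opt(I)$.
\end{definition}

The decision version asks whether $\opt(I)\le k$ for a given budget $k$. A \emph{compression} of size $f(m)$ maps $(I,k)$ in polynomial time to an equivalent instance, of at most $f(m)$ bits, of some fixed decision problem. It is a \emph{kernel} if the target is the same problem.

\section{Identical Valuations}

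In this section all agents have the same valuation and the fairness notion is EFx. Call an allocation \emph{separated} if every item of positive value is alone in its bundle. Items of value zero may share a bundle with each other. Observation~\ref{obs:basic} gives the following.

\begin{observation}\label{obs:sep}
Every separated allocation is EFx. Conversely, an EFx allocation is separated if there are at least $m$ agents, or if some agent has a bundle of value zero.
\end{observation}

If $n\ge m$ and all values are positive, the problem is therefore a minimum-cost matching problem \cite[Theorem~3]{Deltl}. The difficulty of reducing the number of agents comes entirely from items of value zero.

\subsection{Upper Bound}

\begin{theorem}\label{thm:idupper}
For identical valuations, \minEfx{} has an agent reduction to $m(\lfloor\log_2m\rfloor+1)$ agents.
\end{theorem}

Each item $x$ ranks the agents by increasing cost $c_a(x)$, with ties broken in a fixed way.

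\begin{reduction}\label{red:rr}
Let $L=\lfloor\log_2m\rfloor+1$. If $n\le mL$, keep all agents. Otherwise run $L$ rounds. In each round the items take turns, and each item marks its best-ranked unmarked agent. Keep the marked agents.
\end{reduction}

\begin{proof}[Proof (Theorem~\ref{thm:idupper})]
The rule runs in polynomial time. Assume $n>mL$, so that the set $A'$ of marked agents has size $mL\ge m$. By Observation~\ref{obs:sep}, the EFx allocations of both $I$ and $I[A']$ are the separated ones. It suffices to find an optimal allocation of $I$ whose nonempty agents are all marked.

Among the optimal allocations choose $\mathcal X$ to minimize the sum, over all items, of the rank of the item's recipient. If $x\in X_a$ and $x$ ranks $b$ before $a$, then $b$ is nonempty. Otherwise, moving $x$ to $b$ would keep the allocation separated, would not raise the cost, and would lower the sum of ranks.

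Let $U_j$ be the set of nonempty agents that are unmarked after $j$ rounds. For $j\ge1$ and $a\in U_j$, choose an item $x_a\in X_a$. In round $j$ this item passed over $a$, so it marked an agent that it ranks before $a$. That agent is nonempty and hence lies in $U_{j-1}\setminus U_j$. The items $x_a$ are distinct and mark distinct agents. Therefore $|U_j|\le|U_{j-1}|-|U_j|$. Since $|U_0|\le m$, we obtain $|U_L|\le m/2^L<1$.
\end{proof}

\subsection{Lower Bound}\label{sec:idlower}

Reduction~\ref{red:rr} uses only the order of the costs. One might hope to remove the logarithm by using their magnitudes as well. This is not possible.

\begin{theorem}\label{thm:idlower}
Unless $\mathrm{P}=\mathrm{NP}$, no agent reduction for \minEfx{} keeps at most $\frac1{30}m\ln m$ agents for all sufficiently large $m$. This holds even for identical binary valuations and item costs of at most $m^2$.
\end{theorem}

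The assumption is needed. If $\mathrm{P}=\mathrm{NP}$ and $n\ge m$, one can compute an optimal allocation and keep any $m$ agents that include its recipients.

We build an instance with $\Omega(m\log m)$ special agents and many scenarios. Each special agent is indispensable in some scenario, and each scenario is feasible only if a given formula is satisfiable. An algorithm that deletes a special agent thereby certifies that one of the formulas can be ignored.

In our constructions we list, for every item, the agents that are \emph{admissible} for it. All other item--agent pairs cost $k+1$, where $k$ is the budget. An allocation within the budget thus uses only admissible pairs.

\paragraph{A contest on a grid.}
Let $d\ge2$, $t=3^d$ and $Q=\{0,1,2\}^d$. A point $u\in Q$ is \emph{heavy}, with weight $w(u)=3$, if its coordinate sum is divisible by $3$. Otherwise it is \emph{light}, with weight $w(u)=2$. For $j\in[d]$, the \emph{$j$-line} $\ell_j(u)$ consists of the three points that agree with $u$ outside coordinate $j$. There are $dt/3$ lines in total. Each has one heavy point and two light points.

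Call a subset of a line \emph{compatible} if it has no heavy point or consists of the heavy point alone. Every subset of a line has a unique compatible subset of maximum weight. Indeed, two light points (weight $4$) beat the heavy point (weight $3$), which beats one light point (weight $2$).

\begin{definition}
Let $T$ be a set of light points. The \emph{$T$-contest} starts with the set $R_0$ consisting of $T$ and all heavy points. In round $j=1,\dots,d$, the \emph{winners} of a $j$-line $\ell$ form the compatible subset of $\ell\cap R_{j-1}$ of maximum weight. Removing the winners of all $j$-lines from $R_{j-1}$ gives $R_j$.
\end{definition}

Each point of a line can be made to lose by a suitable choice of opponents. The next lemma arranges this in all rounds at once.

\begin{lemma}\label{lem:lose}
For every $u\in Q$ one can compute, in time polynomial in $t$, a set $T_u$ of light points such that $u\in R_d$ in the $T_u$-contest. In particular, every line through $u$ has a winner in this contest.
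\end{lemma}

\begin{proof}
Let $Q_j(u)$ be the set of points that agree with $u$ in coordinates $j+1,\dots,d$. For $i\le j$, an $i$-line that meets $Q_j(u)$ lies inside it. We construct sets $T_j(u)\subseteq Q_j(u)$ of light points such that
\[
T\cap Q_j(u)=T_j(u)\quad\Longrightarrow\quad u\in R_j\text{ in the $T$-contest.}
\]
For $j=0$, take $T_0(u)=\{u\}$ if $u$ is light and $T_0(u)=\emptyset$ if $u$ is heavy.

For $j\ge1$, let $y$ be the heavy point of $\ell=\ell_j(u)$. Put $P=\ell$ if $u=y$, and $P=\{u,y\}$ otherwise. Define $T_j(u)=\bigcup_{p\in P}T_{j-1}(p)$, and suppose $T\cap Q_j(u)=T_j(u)$. The three sets $Q_{j-1}(p)$ with $p\in\ell$ partition $Q_j(u)$. Hence $P\subseteq R_{j-1}$ by induction. A point of $\ell\setminus P$ is light and not in $T$, so it is not even in $R_0$. Thus $\ell\cap R_{j-1}=P$. If $u=y$, the two light points win. Otherwise $y$ wins. In both cases $u\in R_j$.

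Finally, set $T_u=T_d(u)$.
\end{proof}

\paragraph{The grid gadget.}
We now choose costs that enforce the outcome of the contest. The gadget has one item for each point of $Q$. Heavy items have value $1$ and light items have value $0$. There is one \emph{line agent} for each line and one \emph{fallback agent} for each point. In addition, every light point has its own \emph{home agent}. The admissible agents of item $u$ are the following.
\[
\begin{array}{lcl}
\text{agent} & \text{level} & \text{cost}\\ \hline
\text{home of $u$ (if $u$ is light)} & 0 & 0\\
\text{line agent of }\ell_j(u),\ j\in[d] & j & w(u)\,(5^d-5^{d-j})\\
\text{fallback agent of }u & d+1 & w(u)\,5^d
\end{array}
\]
A \emph{$T$-placement} is a separated allocation of these items to admissible agents in which no item of $T$ is at home. The \emph{canonical} $T$-placement sends the light items outside $T$ home, gives each line agent the winners of her line in the $T$-contest, and sends the items of $R_d$ to their fallback agents.

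\begin{lemma}\label{lem:canon}
The canonical $T$-placement is the unique cheapest $T$-placement.
\end{lemma}

\begin{proof}
Compared with its fallback agent, item $u$ \emph{saves} $w(u)5^{d-j}$ at level $j\le d$. Consider a cheapest $T$-placement, that is, one with maximum total saving. Every light item outside $T$ is at home, since moving it there is allowed and saves strictly more.

Let $j\in[d]$, and suppose the placement is canonical on all levels below $j$. Then $R_{j-1}$ is exactly the set of items at level $j$ or higher. Let $\ell$ be a $j$-line, let $S$ be its set of winners, and let $B$ be the bundle of its agent. The set $B$ is a compatible subset of $\ell\cap R_{j-1}$.

If $B\ne S$, then $w(B)\le w(S)-1$. Give $S$ to the agent of $\ell$, and send the items of $B\setminus S$ to their fallback agents. This is again a $T$-placement. The items of $S\setminus B$ were at levels above $j$, and their total weight is at most $4$. So the total saving increases by at least
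\[
\bigl(w(S)-w(B)\bigr)5^{d-j}-4\cdot5^{d-j-1}>0,
\]
a contradiction. By induction the placement is canonical on levels $0,\dots,d$. The remaining items are at their fallback agents.
\end{proof}

\paragraph{The formula gadget.}
Let $\Phi$ be a formula in conjunctive normal form (CNF). Its gadget has an agent $b_\lambda$ for each literal $\lambda$. For each variable $\xi$ there is a \emph{variable item}, with admissible agents $b_\xi$ and $b_{\neg\xi}$. For each clause there is a \emph{clause item}, whose admissible agents are the agents of its literals. We read a literal as \emph{false} if its agent holds the variable item.

\begin{observation}\label{obs:formula}
If only admissible pairs are used and all variable items are alone, then the assignment read from the allocation satisfies $\Phi$. Conversely, for every satisfying assignment, the variable items can be given to the agents of false literals and the clause items to agents of true literals.
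\end{observation}

\begin{lemma}\label{lem:scen}
Let $(\varphi_u)_{u\in Q}$ be CNF formulas over a common set of at most $t$ variables, each with at most $t$ clauses. In time polynomial in $t$ one can construct a budget $k$ and an instance $I$ with $m=4t^2$ items, identical binary valuations and item costs at most $m^2$, which contains $t$ copies of the grid gadget and has the following properties.
\begin{enumerate}
\item[(a)] If some $\varphi_u$ is satisfiable, then $\opt(I)\le k$.
\item[(b)] If $\opt(I[A'])\le k$ for a set $A'$ of agents, then there is a point $u$ such that $\varphi_u$ is satisfiable and $A'$ contains, in every copy, the agents of all lines through $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We let one formula select the scenario $u$ for all copies.

\step{Construction}
Add a variable $\sigma_u$ for each $u\in Q$ and a variable $\eta_p$ for each light point $p$. Let $\Phi$ consist of the clauses
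\begin{itemize}
\item $\bigvee_{u}\sigma_u$, and $\neg\sigma_u\vee\neg\sigma_{u'}$ for each pair of distinct points $u,u'$;
\item $\neg\sigma_u\vee C$ for each $u$ and each clause $C$ of $\varphi_u$;
\item for each $u$ and each light point $p$, the clause $\neg\sigma_u\vee\neg\eta_p$ if $p\in T_u$, and the clause $\neg\sigma_u\vee\eta_p$ otherwise.
\end{itemize}
Take the gadget of $\Phi$, with value $1$ for variable items and value $0$ for clause items. Add $t$ copies of the grid gadget. Each copy has its own items, line agents and fallback agents. In all copies, the home of the light point $p$ is $b_{\eta_p}$.

So far there are at most $8t/3$ variable items, at most $1+\binom t2+t^2+2t^2/3$ clause items, and $t^2$ grid items. The total is at most $(19t^2+13t+6)/6$, which is less than $4t^2$ because $t\ge9$. Add \emph{anchor items} of value $0$ until $m=4t^2$. Their only admissible agent is a new \emph{anchor agent}.

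Set $k=3t^2\,5^d$, so that $k+1\le3t^4+1\le m^2$. Let $\gamma_u\le3t\,5^d$ be the cost of the canonical $T_u$-placement. Giving the variable item of $\sigma_u$ to $b_{\neg\sigma_u}$, which makes $\sigma_u$ true, costs $k-t\gamma_u\ge0$. All other admissible pairs of variable, clause and anchor items cost $0$.

\step{Correctness}
(a) Extend a satisfying assignment of $\varphi_u$ to one of $\Phi$ in which $\sigma_u$ is true, and allocate the variable and clause items accordingly. Give the anchor items to the anchor agent, and use the canonical $T_u$-placement in every copy. For a light point $p\notin T_u$ the variable $\eta_p$ is true, so the home of $p$ holds only items of value zero. The allocation is separated, hence EFx. It costs $(k-t\gamma_u)+t\gamma_u=k$.

(b) Take an EFx allocation of $I[A']$ of cost at most $k$. It uses only admissible pairs. So the anchor agent is in $A'$ and has value zero, and the allocation is separated by Observation~\ref{obs:sep}. By Observation~\ref{obs:formula} it defines a satisfying assignment of $\Phi$. Let $\sigma_u$ be the unique true variable of its kind. Then $\varphi_u$ is satisfiable.

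For $p\in T_u$ the variable $\eta_p$ is false, so the home of $p$ holds a variable item and nothing else. Hence every copy carries a $T_u$-placement. These $t$ placements together cost at most $k-(k-t\gamma_u)=t\gamma_u$. By Lemma~\ref{lem:canon} they are all canonical. By Lemma~\ref{lem:lose}, every agent of a line through $u$ receives an item and so belongs to $A'$.
\end{proof}

It remains to apply the standard pruning argument for self-reducible problems (cf.~\cite{Selman}).

\begin{proof}[Proof (Theorem~\ref{thm:idlower})]
Suppose that an agent reduction keeps at most $\frac1{30}m\ln m$ agents whenever $m\ge m_0$. Let $\varphi$ be a CNF formula. Choose the least $d\ge5$ such that $t=3^d$ is at least $m_0$ and at least the numbers of variables and of clauses of $\varphi$.

\step{Discarding one of $t$ formulas}
Suppose we are given $t$ formulas obtained from $\varphi$ by fixing variables. Index them by $Q$, build the instance $I$ of Lemma~\ref{lem:scen}, and let $A'$ be the output of the reduction. The instance has $dt^2/3$ line agents, whereas for $d\ge5$
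\[
|A'|\le\frac{4t^2}{30}\,(\ln4+2d\ln3)<(0.185+0.293\,d)\,t^2<\frac{dt^2}{3}.
\]
So some line agent is missing from $A'$. Let $u^*$ be a point on her line. If any of the formulas is satisfiable, then $\opt(I[A'])=\opt(I)\le k$ by~(a). By~(b), some $\varphi_u$ with $u\ne u^*$ is then satisfiable. We may therefore discard $\varphi_{u^*}$.

\step{Deciding satisfiability}
Start with the list containing only $\varphi$. For each variable in turn, replace every formula on the list by the two formulas obtained by fixing that variable. Then, as long as the list has at least $t$ entries, apply the procedure above to $t$ of them. At all times the list contains a satisfiable formula if and only if $\varphi$ is satisfiable. In the end no variables remain, and the entries can be evaluated directly.

\step{Running time}
The list never has more than $2t$ entries, so the reduction is called $O(t^2)$ times, on instances of size polynomial in $t$. As $t=O(|\varphi|)$, we conclude that $\mathrm{P}=\mathrm{NP}$.
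\end{proof}

\section{Differing Valuations}

With identical valuations, all empty agents impose the same fairness constraints. With differing valuations they do not, and an agent may have to be kept only for her envy. Throughout this section, $r=1$ for EFx and $r=2$ for \EFxp{} and EF1.

\subsection{Upper Bound}

The following rule is a variant of the marking rules in~\cite{Deltl}. The improvement for EFx is that, by Observation~\ref{obs:basic}(b), pairs of items need not be considered.

\begin{reduction}\label{red:sets}
For every item, keep its $m$ cheapest agents. For every set $R$ of $r$ items, also keep $m$ agents who value every item of $R$ positively. If fewer than $m$ agents qualify in either step, keep all that do.
\end{reduction}

\begin{theorem}[$\star$]\label{thm:diffupper}
For differing valuations, Reduction~\ref{red:sets} is an agent reduction to $2m^2$ agents for EFx, and to $(m^3+m^2)/2$ agents for \EFxp{} and EF1.
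\end{theorem}

\subsection{Lower Bound}

Both bounds are optimal up to a constant factor, regardless of running time. Call an instance $I$ \emph{critical} if $\opt(I[A'])\ne\opt(I)$ for every nonempty proper subset $A'$ of its agents.

\begin{theorem}\label{thm:difflower}
For every $m\ge6$ there are critical instances with $m$ items, binary valuations and binary costs. They have more than $m^2/4$ agents for EFx, and at least $(2/27-o(1))\,m^3$ agents for \EFxp{} and EF1.
\end{theorem}

\begin{proof}
One agent will be the cheapest recipient of everything, and there will be just enough envy to prevent her from taking two costly items.

\step{Construction}
Take a set $P$ of $p\ge3$ items and a set $K$ of $q\ge1$ further items, called \emph{tokens}. If $r=1$, add one more item $z$ and put $P'=P\cup\{z\}$. If $r=2$, put $P'=P$.

A \emph{collector} has value $0$ and cost $0$ for all items. For each $r$-subset $R\subseteq P$ there are $q+1$ agents called \emph{$R$-agents}. They value the items of $R\cup K$ at $1$ and all other items at $0$. They have cost $1$ for each item of $P'$ and cost $0$ for tokens. The cost of an allocation is thus the number of items of $P'$ that the collector does not receive.

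There are $n=1+(q+1)\binom pr\ge m$ agents. For $r=1$ choose $p=\lfloor m/2\rfloor$ and $q=m-p-1$, so that $n=1+\lfloor m^2/4\rfloor$. For $r=2$ choose $p=\lfloor2m/3\rfloor$ and $q=m-p$, so that $n=2m^3/27+O(m^2)$.

\step{The optimum of $I$}
Giving the items to distinct agents, with one item of $P'$ going to the collector, is fair. If the collector receives two items of $P'$, then her bundle contains an $r$-subset $R$ of $P$. One of the $q+1$ $R$-agents has no token. She has value zero and strongly envies the collector. Hence $\opt(I)=|P'|-1$.

\step{The optimum of $I[A']$}
If the collector is not in $A'$, then $\opt(I[A'])\ge|P'|$. Otherwise $A'$ contains at most $q$ $R$-agents for some $R$. We give a fair allocation of $I[A']$ in which the collector has at least two items of $P'$, so that $\opt(I[A'])\le|P'|-2$.

\smallskip\noindent\emph{Case $r=2$.}
Give $R$ to the collector and one token to each $R$-agent in $A'$. This partial allocation is EF1, because every other agent values at most one item of $R$. The envy-cycle procedure of Lipton et al.~\cite{LMMS} extends any partial EF1 allocation to a complete one. Its only operations are rotating bundles along a cycle of envy and giving a new item to an unenvied agent. The collector envies nobody, so she lies on no such cycle and keeps $R$. The result is EF1 and, since valuations are binary, also \EFxp.

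\smallskip\noindent\emph{Case $r=1$.}
Let $R=\{x\}$. If the collector is the only agent, she receives everything. Otherwise, give each $y\in P\setminus\{x\}$ to a $\{y\}$-agent if $A'$ contains one. Give the rest of $P'$, including $x$ and $z$, to the collector. Then hand out the tokens one at a time, always to a non-collector with the fewest items, breaking ties in favor of $R$-agents. The at most $q$ $R$-agents start empty, so each of them gets a token.

The bundles of the non-collectors differ in size by at most one, and each of these agents values all her own items at $1$. So there is no strong envy among them. The collector's bundle is worth $1$ to the $R$-agents and $0$ to all other agents of $A'$, so nobody envies it. The collector envies nobody. Hence the allocation is EFx.
\end{proof}

\section{Kernel Size}

The lower bounds above concern algorithms that only delete agents. We now show that other forms of preprocessing cannot improve the exponent of the resulting kernels. We index the three settings by $r$:
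\begin{itemize}
\item $r=0$: identical valuations and EFx;
\item $r=1$: differing valuations and EFx;
\item $r=2$: differing valuations and either \EFxp{} or EF1.
\end{itemize}

\begin{theorem}\label{thm:size}
Consider the decision version in setting $r\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] If all item values and costs are bounded by a fixed polynomial in $m$, then there is a kernel of $\widetilde O(m^{r+2})$ bits.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no compression of size $O(m^{r+2-\epsilon})$ for any $\epsilon>0$, even for binary valuations, binary costs and budget $0$.
\end{enumerate}
\end{theorem}

We prove the lower bound through the following problem.

\begin{problem}[$r$-\GM]\leavevmode\\
\textbf{Input:} A CNF formula $\Phi$, a set $K$ of tokens and a set $D$ of demands. Each token $\kappa$ has a literal $\lambda(\kappa)$. Each demand $\delta$ has a set $\Lambda(\delta)$ of $r$ literals and a set $K(\delta)\subseteq K$. Under an assignment, a token is \emph{available} if its literal is true, and a demand is \emph{active} if all its literals are true.\\
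\textbf{Question:} Does $\Phi$ have a satisfying assignment under which every active demand $\delta$ can be given its own available token from $K(\delta)$?
\end{problem}

The \emph{order} of an instance is its total number of variables, clauses and tokens. Demands are not counted. An instance of order about $N$ can have $N^r$ groups of $N$ demands each, and each set $K(\delta)$ can store $N$ bits. The formula can activate one group and test one of its bits. This accounts for the exponent $r+2$ in the next lemma.

\begin{lemma}[$\star$]\label{lem:compose}
Let $r\in\{0,1,2\}$. Given $t$ graphs on the vertex set $[s]$ and an integer $h\in[s]$, one can construct in polynomial time an instance of $r$-\GM{} of order $O(t^{1/(r+2)}s^4)$ that is a \texttt{yes}-instance if and only if one of the graphs has a clique of size $h$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $r\in\{0,1,2\}$. An instance of $r$-\GM{} of order $\pi$ can be transformed in polynomial time into an equivalent allocation instance in setting $r$ with $O(\pi)$ items, binary valuations, binary costs and budget $0$.
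\end{lemma}

\begin{proof}
Admissible pairs cost $0$ and all other pairs cost $1$.

\step{Construction for $r=0$}
All demands are active. If $|D|>|K|$, output a fixed \texttt{no}-instance. Otherwise take the gadget of $\Phi$ from Section~\ref{sec:idlower}, with variable items of value $1$ and clause items of value $0$. Add an anchor item of value $0$ whose only admissible agent is a new anchor agent. For each token $\kappa$ add an agent $g_\kappa$ and an item $z_\kappa$ of value $0$, with admissible agents $g_\kappa$ and $b_{\lambda(\kappa)}$. For each demand $\delta$ add an item of value $1$, with admissible agents $g_\kappa$ for $\kappa\in K(\delta)$. There are $O(\pi)$ items.

\step{Correctness for $r=0$}
By Observation~\ref{obs:sep}, applied to the anchor agent, an allocation of cost $0$ is EFx exactly if it is separated.

($\Rightarrow$) Given a solution, allocate the formula gadget according to the assignment, and give the anchor item to its agent. Give $z_\kappa$ to $b_{\lambda(\kappa)}$ if $\kappa$ is available and to $g_\kappa$ otherwise. Give each demand item to the agent of its token. This allocation is separated and has cost $0$.

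($\Leftarrow$) A separated allocation of cost $0$ defines a satisfying assignment and places the demand items with distinct agents $g_\kappa$. If $g_\kappa$ holds a demand item, then $z_\kappa$ is with $b_{\lambda(\kappa)}$. That agent then holds no variable item, so $\kappa$ is available.

\step{Construction for $r\in\{1,2\}$}
We first express availability by demands. Add a variable $\theta$ and the clause $(\theta)$. For each token $\kappa$ add a demand with token set $\{\kappa\}$. Its literal set is $\{\neg\lambda(\kappa)\}$ if $r=1$ and $\{\neg\lambda(\kappa),\theta\}$ if $r=2$. These demands use up exactly the unavailable tokens. From now on we may therefore treat all tokens as available.

Take the gadget of the extended formula. Add a \emph{collector} and an anchor item whose only admissible agent is the collector. For each literal $\lambda$ add two agents $g_\lambda,g'_\lambda$ and three items, with the following admissible agents:
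\[
z_\lambda:\ b_{\neg\lambda}\text{ and }g_\lambda,\qquad
x_\lambda:\ g_\lambda\text{ and }g'_\lambda,\qquad
y_\lambda:\ g'_\lambda\text{ and the collector}.
\]
Each demand $\delta$ becomes an agent $a_\delta$. Each token $\kappa$ becomes an item, whose admissible agents are its own new \emph{spare agent} and the agents $a_\delta$ with $\kappa\in K(\delta)$. Agent $a_\delta$ has value $1$ for the tokens in $K(\delta)$ and for the $r$ items $y_\lambda$ with $\lambda\in\Lambda(\delta)$.

Call the variable items and the items $x_\lambda$ \emph{solitary}. For every set of $r$ items that contains a solitary item, add a \emph{watcher} who has value $1$ for these $r$ items and is admissible for no item. All values not mentioned are $0$. There are $O(\pi)$ items and polynomially many agents.

\step{Correctness for $r\in\{1,2\}$}
In an allocation of cost $0$ the watchers are empty. By Observation~\ref{obs:basic}(b), they have no strong envy if and only if every solitary item is alone.

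($\Rightarrow$) Given a solution, allocate the formula gadget according to the assignment, and give the anchor item to the collector. If $\lambda$ is false, give each of $z_\lambda,x_\lambda,y_\lambda$ to the first agent listed for it. If $\lambda$ is true, give each to the second. Give the agent of each active demand its token, and give unused tokens to their spare agents. The cost is $0$ and all solitary items are alone. So only the agents $a_\delta$ remain to be checked.

A bundle with two or more items belongs to the collector or to the agent of a true literal. The latter holds only clause items and items $z_\lambda$, which are worthless to $a_\delta$. If $\delta$ is inactive, then $a_\delta$ is empty and values fewer than $r$ of the collector's items. By Observation~\ref{obs:basic}(b) she has no strong envy. If $\delta$ is active, then $a_\delta$ has value $1$ and values the collector's bundle at $r$. For $r=1$ she has no envy. For $r=2$, removing either of the two items she values ends her envy. So the allocation is fair.

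($\Leftarrow$) In a fair allocation of cost $0$ all solitary items are alone, so it defines a satisfying assignment. Let $\lambda$ be true. Then $b_{\neg\lambda}$ holds a variable item. This forces $z_\lambda$ to $g_\lambda$, hence $x_\lambda$ to $g'_\lambda$, and hence $y_\lambda$ to the collector. If $\delta$ is active, the collector therefore holds the anchor item and $r$ items valued by $a_\delta$. By Observation~\ref{obs:basic}(b), agent $a_\delta$ is not empty, so she holds a token of $K(\delta)$. Bundles are disjoint, so all active demands obtain distinct tokens.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:size})]
(a) Let $W\ge1$ bound all item values and costs. Apply Theorem~\ref{thm:idupper} or Theorem~\ref{thm:diffupper}, and replace the budget $k$ by $\min\{k,mW\}$. There remain $\widetilde O(m^{r+1})$ agents. Each is described by $2m$ numbers of $O(\log(W+1))$ bits.

(b) We use the following result of Bodlaender, Jansen and Kratsch \cite[Theorem~6 of the arXiv version]{BJK}. Suppose the instances of an NP-hard problem are grouped by a polynomial-time decidable equivalence relation, under which the instances of length at most $S$ fall into $S^{O(1)}$ classes. Suppose also that any $t$ instances of length at most $S$ from one class can be mapped, in time polynomial in their total length, to one instance of a parameterized problem $\mathcal Q$ that has parameter $t^{1/e}S^{O(1)}$ and is a \texttt{yes}-instance exactly if some input is. Then, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, for no $\epsilon>0$ does $\mathcal Q$ have a compression of size $O(m^{e-\epsilon})$, where $m$ is its parameter.

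Group the instances of \textsc{Clique}, given by adjacency matrices, by their number $s$ of vertices and their clique size $h\in[s]$. Malformed inputs and those with $h>s$ form one further class, which we map to a fixed \texttt{no}-instance. Lemmas~\ref{lem:compose} and~\ref{lem:transfer} give the required map with $e=r+2$.
\end{proof}

An instance with $O(m)$ items, $n'$ agents and polynomially bounded numbers can be written with $O(n'm\log m)$ bits. This gives a bound on the number of agents that does not depend on how the kernel is obtained.

\begin{corollary}
Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no kernel in setting $r$ outputs instances with $O(m)$ items, $O(m^{r+1-\epsilon})$ agents and numbers polynomially bounded in $m$, even on inputs with binary valuations and costs.
\end{corollary}

\section{Discussion}

We determined, up to constant factors, how many agents must survive when an instance of \minEfx{} is reduced by deleting agents. The three settings behave differently for two reasons. With differing valuations the obstacle is envy, and it is present however much time is spent on preprocessing. With identical valuations $m$ agents always suffice, and the logarithmic factor reflects only the hardness of finding them.

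Theorem~\ref{thm:idlower} does not apply to kernels that also change items or costs, and Theorem~\ref{thm:size} is too coarse to detect a logarithm. It is open whether such a kernel can have $O(m)$ items and $O(m)$ agents for identical valuations. We have also made no attempt to match the constant factors in our upper and lower bounds.

Our agent reductions work for numbers of any size, but the matching bounds on the number of bits require polynomially bounded numbers. For arbitrary numbers, the weight reduction of Frank and Tardos~\cite{FT}, used in~\cite{Deltl}, gives a polynomial kernel of higher degree. The optimal degree in that case remains open.

\begin{thebibliography}{99}

\bibitem{AKM} A.~Asinowski, B.~Keszegh, and T.~Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. \emph{Discrete Mathematics}, 339(12), 2016. arXiv:1401.5354.

\bibitem{BBN} B.~Bliem, R.~Bredereck, and R.~Niedermeier. Complexity of efficient and envy-free resource allocation: Few agents, resources, or utility levels. In \emph{Proc.\ IJCAI}, 2016.

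\bibitem{BJK} H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch. Kernelization lower bounds by cross-composition. \emph{SIAM Journal on Discrete Mathematics}, 28(1), 2014. arXiv:1206.5941.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{DM} H.~Dell and D.~Marx. Kernelization of packing problems. In \emph{Proc.\ SODA}, 2012.

\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{Journal of the ACM}, 61(4), 2014.

\bibitem{Deltl} E.~Deltl. Minimizing the cost of EFx allocations. arXiv:2601.11372, 2026.

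\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1), 1987.

\bibitem{GZ} H.~Gahlawat and M.~Zehavi. Parameterized complexity of incomplete connected fair division. arXiv:2310.01310, 2023.

\bibitem{HJK} M.~Henze, R.~Jaume, and B.~Keszegh. On the complexity of the partial least-squares matching Voronoi diagram. In \emph{Proc.\ EuroCG}, 2013.

\bibitem{LNT} E.~Lim, T.~Y. Neoh, and N.~Teh. The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849, 2026.

\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{Proc.\ EC}, 2004.

\bibitem{MMS} J.~Madathil, N.~Misra, and A.~Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.

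\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020.

\bibitem{Selman} A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory}, 13, 1979.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:diffupper}}

Reduction~\ref{red:sets} runs in polynomial time and keeps a set $A'$ of at most $m^2+m\binom mr$ agents, which gives the stated bounds. If $n\le m$ it keeps everybody, so assume $n>m$.

\step{$\opt(I)\le\opt(I[A'])$}
Extend a fair allocation of $I[A']$ by giving empty bundles to the deleted agents. Suppose that a deleted agent $b$ strongly envies $X_a$. By Observation~\ref{obs:basic}(b), $|X_a|\ge2$ and $b$ positively values all items of some $r$-set $R\subseteq X_a$. Since $b$ was deleted, $m$ agents were kept for $R$. By Observation~\ref{obs:basic}(c) one of them is empty. She strongly envies $X_a$ too, a contradiction. So the extended allocation is fair.

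\step{$\opt(I[A'])\le\opt(I)$}
Take a fair allocation of $I$, and move the items held by deleted agents one at a time. When item $x$ is moved, the other items occupy at most $m-1$ agents. So one of the $m$ cheapest agents kept for $x$ is empty, and we give $x$ to her. This does not increase the cost. In the end, each bundle of an agent in $A'$ is either unchanged or a singleton, and no agent in $A'$ has lost value. By Observation~\ref{obs:basic}(a), the result is a fair allocation of $I[A']$. \qed

\subsection{Proof of Lemma~\ref{lem:compose}}

Let $N=\lceil t^{1/(r+2)}\rceil$. By repeating a graph we may assume that there are exactly $N^{r+2}\le2^{r+2}t$ graphs. Index them as $G_{\mathbf i,p,q}$ with $\mathbf i=(i_1,\dots,i_r)\in[N]^r$ and $p,q\in[N]$. For $r=0$, the tuple $\mathbf i$ is empty.

\step{Construction}
The formula $\Phi$ has two parts on disjoint sets of variables. The first selects an index. For each $j\in[r+2]$ it has variables $\sigma_{j,i}$ and $\nu_{j,i}$ for $i\in[N]$, the clause $\bigvee_i\sigma_{j,i}$, and for each $i<N$ the clauses
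\[
\neg\sigma_{j,i}\vee\nu_{j,i},\qquad
\neg\nu_{j,i}\vee\nu_{j,i+1},\qquad
\neg\nu_{j,i}\vee\neg\sigma_{j,i+1}.
\]
An assignment of the variables $\sigma_{j,i}$ extends to a satisfying assignment of this part if and only if exactly one of them is true for each $j$.

The second part selects a clique. It has a variable $e_P$ for each pair $P$ of vertices, and variables $\zeta_{f,u}$ for $f\in[h]$ and $u\in[s]$. Its clauses, for all $f,f'\in[h]$ and $u,u'\in[s]$, are
\[
\bigvee_{u''\in[s]}\zeta_{f,u''},\qquad
\neg\zeta_{f,u}\vee\neg\zeta_{f',u}\ \ (f\ne f'),\qquad
\neg\zeta_{f,u}\vee\neg\zeta_{f',u'}\vee e_{\{u,u'\}}\ \ (f\ne f',\,u\ne u').
\]
An assignment of the variables $e_P$ extends to a satisfying assignment of this part if and only if the graph on $[s]$ with edge set $\{P: e_P\text{ is true}\}$ has a clique of size $h$.

For each pair $P$ of vertices, create the following tokens:
\begin{itemize}
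\item $\rho_{P,p}$ for $p\in[N]$, with literal $\neg\sigma_{r+1,p}$;
\item $\kappa_{P,q}$ for $q\in[N]$, with literal $\sigma_{r+2,q}$;
\item $\tau_P$, with literal $\neg e_P$.
\end{itemize}
For each pair $P$, each $\mathbf i\in[N]^r$ and each $p\in[N]$, create a demand $(P,\mathbf i,p)$. Its literal set is $\{\sigma_{1,i_1},\dots,\sigma_{r,i_r}\}$ and its token set is
\[
\{\rho_{P,p},\ \tau_P\}\ \cup\ \{\kappa_{P,q}: P\text{ is an edge of }G_{\mathbf i,p,q}\}.
\]
The construction takes polynomial time, and the order is $O(Ns^2+s^4)=O(t^{1/(r+2)}s^4)$.

\step{Correctness}
Fix a satisfying assignment of $\Phi$, and let $(\mathbf i^*,p^*,q^*)$ be the index it selects. The active demands are $(P,\mathbf i^*,p)$ for all $P$ and $p$. Those with $p\ne p^*$ can take $\rho_{P,p}$, which is available and is requested by no other active demand.

For the demand $(P,\mathbf i^*,p^*)$, the token $\rho_{P,p^*}$ is unavailable, and so is $\kappa_{P,q}$ for every $q\ne q^*$. This demand can therefore be served if and only if $e_P$ is false or $P$ is an edge of $G_{\mathbf i^*,p^*,q^*}$. Different pairs $P$ use different tokens. Hence all active demands can be served if and only if every pair $P$ with $e_P$ true is an edge of the selected graph.

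($\Rightarrow$) In a solution, the pairs with $e_P$ true contain a clique of size $h$, and they are all edges of the selected graph.

($\Leftarrow$) If some graph has a clique of size $h$, select its index and make $e_P$ true exactly for the pairs inside the clique. This extends to a satisfying assignment under which all active demands can be served. \qed

\end{document}
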